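# Context-aware Aggregation with a Shared Key: The Threshold between Localized and Centralized Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under information privacy, a trusted server can publish the sum of $N$ inputs with mean square error (MSE) exponentially small in $N$. Users who perturb their own data incur MSE of order $N$. We ask how much secret randomness the users must share to close this gap when each sends one message to an untrusted curator. For every prior on a finite set of integer vectors and every budget $\epsilon$, the answer is
$$\kappa=\inf_Z\,[H(X+Z)-H(X)]$$
per user, where $Z$ ranges over additive noises that satisfy $\epsilon$-localized information privacy. Above this rate, the MSE can be made exponentially small, with pure privacy even against an adversary who knows a small constant fraction of the inputs. Below it, the MSE of every protocol is bounded away from zero, and it is of order $N$ if such an adversary must be resisted. The lower bound assumes nothing about the form or length of the messages. We evaluate $\kappa$ in closed form for surveys and find its high-privacy growth for summations and histograms.

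## I. Introduction

A curator who collects personal data often needs only an aggregate, such as a count or a histogram. How accurately the aggregate can be learned depends on who is trusted with the raw data.

Information privacy [2] bounds the ratio between an adversary's posterior and prior beliefs. Jiang, Li and Tandon [1] apply it to aggregation in two models. In localized information privacy (LIP), users perturb their own inputs. In centralized information privacy (CIP), a trusted server perturbs the aggregate, and the posterior of each individual input must stay close to its prior. They compare the two models numerically. Later work refines the local mechanisms for this notion and its one-sided variant [3], [4].

There is a natural model between the two. The users share a secret key, drawn before the data exist, and each then uploads one message. An empty key gives LIP, while a long key allows secure summation. We determine how long the key must be.

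Key sizes are well understood for summation over a finite field. Hiding everything except the sum takes $N-1$ key symbols [5], and the tradeoff with a prescribed amount of leakage is given in [7]. The result closest to our question is that of Li, Zhao and Sun [6]. It implies that if uniform inputs need only be hidden one at a time, as in CIP, then *one* key symbol serves all $N$ users. This suggests that a short key might replace the server. We show that for integer sums it cannot.

Under differential privacy (DP), correlated noise approaches the centralized error [8], but that work does not bound the randomness needed. The randomness used by a centralized DP mechanism is studied in [9].

**Example 1.** Let the inputs be fair bits and let $\epsilon=1$. The optimal local mechanism of [1] has MSE about $0.15N$. Masking the inputs modulo $N+1$ costs about $\log_2 N$ key bits per user. Our results place the threshold at about $0.994$ bits per user. In the optimal construction each user adds noise of entropy about $1.68$ bits, so the key is shorter than the noise it describes. The randomness of the data supplies the difference.

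The paper makes three contributions.

(1) We give a protocol with key rate arbitrarily close to $\kappa$ and exponentially small MSE. Its privacy guarantee holds for every transcript.

(2) We prove a matching lower bound for arbitrary one-round protocols with approximate recovery. Below rate $\kappa$, privacy against an adversary who knows $t$ inputs forces MSE at least $c(t+1)$.

(3) We compute $\kappa$ for all binary priors, determine its growth for larger domains, and compare it with the context-free threshold.

Several tools are borrowed. The idea that data entropy can replace key comes from entropic security [10]. The protocol uses soft covering [11], [12], and it passes from approximate to pure privacy by mixing in data-independent outputs, as in [13]. The lower bound combines the pinning method [14], [15], the extremal length of a network [16], and random ball partitions [17].

Section II gives the privacy definitions. Section III sets up the problem and states the main theorem. Sections IV and V evaluate the threshold, and Section VI concludes. Detailed proofs are in the appendices.

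## II. Privacy Definitions

Let $\mathbb D\subset\mathbb Z^k$ be a set of $d\ge2$ points, let $P$ be a prior on $\mathbb D$ with smallest mass $P_{\min}>0$, and let $\epsilon>0$. The inputs $\bar X=(X_1,\dots,X_N)$ are independent with law $P$, and $X$ denotes a generic input. Logarithms are natural, and $h$ is the binary entropy function.

**Definition 1** ($\epsilon$-LIP [1]). An output $Y$ is $\epsilon$-LIP for $X$ if, for all $x$ and all $y$ of positive probability,
$$e^{-\epsilon}\le \frac{\Pr(X=x\mid Y=y)}{P(x)}\le e^{\epsilon}.$$

**Definition 2** ($(\epsilon,t)$-CIP). An output $O$ is $(\epsilon,t)$-CIP if $(O,X_T)$ is $\epsilon$-LIP for $X_i$, for every user $i$ and every set $T$ of at most $t$ other users.

The case $t=0$ is the centralized notion of [1]. Larger $t$ allows the adversary to know some of the inputs.

**Definition 3** ($\epsilon$-DP). An output is $\epsilon$-DP if changing one input changes the probability of each outcome by a factor of at most $e^\epsilon$.

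**Proposition 1.** Outputs $Y_1,\dots,Y_N$ of independent local mechanisms are jointly $(\epsilon,t)$-CIP if and only if each is $\epsilon$-LIP. An $\epsilon$-DP output is $(\epsilon,N-1)$-CIP for every $P$.

*Proof.* In the first case, the posterior of $X_i$ depends only on $Y_i$. In the second, average over the inputs outside $T\cup\{i\}$. The likelihoods of any two values of $X_i$ remain within a factor $e^\epsilon$, so each is within that factor of their $P$-average. ∎

## III. Models and Problem Formulation

### A. System and Threat Models

A *protocol* consists of a discrete key $R$, independent of $\bar X$, and a mechanism for each user. User $i$ computes a message $Y_i$ from $X_i$, $R$ and private coins. Messages lie in arbitrary countable sets, and the mechanisms may differ between users. Any form of correlated randomness is covered by taking $R$ to be the list of all users' shares.

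The curator knows the prior and the protocol, observes $\bar Y=(Y_1,\dots,Y_N)$, and has unlimited computing power. It does not observe $R$. It estimates
$$S=\sum_{i=1}^N X_i .$$
A survey has $\mathbb D=\{0,1\}$, a summation has $\mathbb D\subset\mathbb Z$, and a histogram has $\mathbb D$ equal to the standard basis of $\mathbb Z^d$.

### B. Privacy and Utility Definitions

We require the transcript $\bar Y$ to be $(\epsilon,t)$-CIP. As in [1], utility is measured by
$$\mathcal E=E\|S-\hat S\|_2^2,\qquad \hat S=E[S\mid\bar Y].$$
The *key rate* is $H(R)/N$. Private coins are free.

### C. Problem Formulation

We seek the smallest key rate at which $\mathcal E$ can tend to zero. This reduces to a problem about one user.

Call a $\mathbb Z^k$-valued noise $Z$ *admissible* if it is independent of $X$ and $X+Z$ is $\epsilon$-LIP for $X$. Define
$$\kappa=\kappa(P,\epsilon)=\inf_{Z\text{ admissible}} I(Z;X+Z)=\inf_{Z\text{ admissible}}H(X+Z)-H(X).\tag{1}$$

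**Theorem 1.** Fix $P$, $\epsilon>0$ and $\rho\ge0$.

(a) If $\rho>\kappa$, there are $c,\gamma>0$ such that, for all large $N$, some $(\epsilon,\lfloor\gamma N\rfloor)$-CIP protocol has $H(R)\le\rho N$ and
$$\mathcal E\le e^{-cN}.$$

(b) If $\rho<\kappa$, there is $c>0$ such that, for all $N$ and all $0\le t\le N-1$, every $(\epsilon,t)$-CIP protocol with $H(R)\le\rho N$ has
$$\mathcal E\ge c\,(t+1).$$

For the notion of [1], where $t=0$, the threshold for vanishing MSE is therefore exactly $\kappa$. If the adversary may know any fixed positive fraction of the inputs, a key of rate below $\kappa$ improves on the keyless model by at most a constant factor.

The proofs are in Appendices B and C. The protocol for (a) is built in three steps.

1. Users add independent admissible noises and publish the total noise. This reveals $S$ and is private with high probability.
2. The noise vector is instead drawn from a random codebook of rate slightly above $I(Z;X+Z)$. The adversary's view barely changes.
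3. With exponentially small probability, the key tells the users to send a decoy transcript. The decoys remove all remaining privacy violations.

For (b), we show that every accurate protocol is close to an additive one.

1. We give the adversary some extra samples that depend only on the key. This stabilizes its posterior at little cost in privacy.
2. We study each user's message conditionally on all the other messages. If these messages cannot be relabeled as input plus noise, we build a statistic of small variance that correlates with $S-\hat S$. This forces a large MSE.
3. If they can be so relabeled, each consumes about $\kappa$ nats of key.

## IV. Privacy-Utility Trade-off

### A. The Binary Model

Let $\mathbb D=\{0,1\}$ and $p=P(1)$. Under $\epsilon$-LIP, the posterior probability of $1$ ranges over $[p_-,p_+]$, where
$$p_-=\max\{pe^{-\epsilon},\,1-(1-p)e^{\epsilon}\},\qquad p_+=\min\{pe^{\epsilon},\,1-(1-p)e^{-\epsilon}\}.$$
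Put
$$a=\frac{p(1-p_+)}{(1-p)p_+},\qquad b=\frac{(1-p)p_-}{p(1-p_-)},\qquad w=\frac{p-p_-}{p_+-p_-}.$$
Write $G(u)=h(u)/(1-u)$ for the entropy of the geometric law with ratio $u$.

**Theorem 2.** The infimum in (1) is attained by the noise law $\mu^*$ proportional to $a^z$ for $z\ge0$ and to $b^{-z}$ for $z\le0$. Its value is
$$\kappa=h(w)+wG(a)+(1-w)G(b)-h(p).\tag{2}$$

The proof, in Appendix D, shows that the output law of $\mu^*$ majorizes that of every admissible noise. Related optimality results under DP are known for symmetric geometric noise [18] and for the entropy of Laplace noise [19].

When $\min\{p,1-p\}\ge1/(1+e^\epsilon)$, we have $w=p$, and
$$\kappa=p\,G\!\left(\frac{p}{e^\epsilon-1+p}\right)+(1-p)\,G\!\left(\frac{1-p}{e^\epsilon-p}\right).$$
In this range, the bit $\mathbb 1\{X+Z\ge1\}$ is the optimal local mechanism of [1, Theorem 2]. The rest of $X+Z$ carries no further information about $X$. Its purpose is to let the curator subtract the total noise.

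**Comparison with context-free privacy.** The entropy of the law proportional to $e^{-\epsilon|z|}$ on $\mathbb Z$ is
$$\kappa_{\rm DP}(\epsilon)=\ln\coth(\epsilon/2)+\epsilon/\sinh\epsilon .$$

**Proposition 2.** Consider one-round binary surveys with an $\epsilon$-DP transcript. At any fixed key rate below $\kappa_{\rm DP}(\epsilon)$, the worst-case MSE is $\Omega(N)$. At any fixed rate above it, worst-case MSE $O(1)$ is achievable.

*Proof.* As $p\to0$, we have $a,b\to e^{-\epsilon}$ and $w\to1/(1+e^\epsilon)$, so (2) tends to $\kappa_{\rm DP}(\epsilon)$. For a smaller rate, choose $p$ with $\kappa$ above that rate. Then apply Proposition 1 and Theorem 1(b) with $t=N-1$.

For a larger rate, let the key consist of independent symmetric geometric noises $Z_i$ with parameter $\epsilon-\eta$, where $\eta>0$ is small. User $i$ sends $X_i+Z_i$. User 1 also sends $\sum_jZ_j-Z'$, where $Z'$ is a private symmetric geometric noise with parameter $\eta$. The transcript is equivalent to $(\bar X+\bar Z,\,S+Z')$. It is $\epsilon$-DP by composition, and it gives MSE $\operatorname{Var}Z'$. ∎

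### B. Summation and Histogram Estimation

For larger domains, the leading cost depends on the dimension of the domain.

**Proposition 3.** We have $0<\kappa<\infty$. If the affine hull of $\mathbb D$ has dimension $k'$, then for fixed $P$,
$$\kappa=k'\ln(1/\epsilon)+O(1)\qquad(\epsilon\to0).$$

*Proof.* An admissible law $\mu$ satisfies $\mu(z\pm u)\ge e^{-2\epsilon}\mu(z)$ for every $u\in\mathbb D-\mathbb D$. Summing over the integer combinations of $k'$ linearly independent differences gives $\mu(z)\le(\tanh\epsilon)^{k'}$. Hence
$$H(X+Z)\ge H(Z)\ge k'\ln\coth\epsilon .$$

The same bound on $\mu$ shows that two independent copies of $Z$ differ with probability at least $1-\tanh\epsilon$. Distinct translates of $P$ are at $\ell_1$ distance at least $P_{\min}$. The triangle and Pinsker inequalities therefore give
$$I(Z;X+Z)\ge P_{\min}^2(1-\tanh\epsilon)^2/8>0 .$$

For the upper bound, choose a basis of the lattice generated by $\mathbb D-\mathbb D$. Let $D$ be the largest $\ell_1$ norm of a difference in this basis. Independent symmetric geometric coordinates with parameter $\epsilon/D$ form an admissible noise. Thus $\kappa\le H(Z)=k'\kappa_{\rm DP}(\epsilon/D)$. ∎

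A summation therefore costs $\ln(1/\epsilon)+O(1)$ nats per user. A histogram over $d$ categories costs $(d-1)\ln(1/\epsilon)+O(1)$.

**Weights and local priors.** Suppose the users form finitely many classes, where class $j$ has a fixed fraction $\alpha_j>0$ of the users and prior $P_j$. Nonzero integer weights can be absorbed into the domains. Theorem 1 then holds with threshold $\sum_j\alpha_j\kappa(P_j,\epsilon)$. For (a), run the protocol in each class with independent keys. For (b), the proof in Appendix C applies with each user's own prior, since it bounds each user's key consumption separately before averaging.

### C. Comparison with the Localized and Centralized Models

**Proposition 4.** Under $(\epsilon,0)$-CIP, the optimal MSE is $\Theta(N)$ without a key and $e^{-\Theta(N)}$ with a trusted server.

*Proof.* Without a key, the MSE is the sum of the users' expected posterior variances [1, Proposition 2]. Each posterior dominates $e^{-\epsilon}P$, so
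$$e^{-\epsilon}N\,E\|X-EX\|_2^2\le\mathcal E\le N\,E\|X-EX\|_2^2 .$$

A server can simulate the protocol of Theorem 1(a). For a lower bound, take a coordinate that is not constant on $\mathbb D$, and let $x^*$ maximize it. Every permitted posterior mean falls short of this maximum by at least $e^{-\epsilon}P_{\min}$. The event that all inputs equal $x^*$ then contributes at least $N^2e^{-2\epsilon}P_{\min}^{N+2}$ to the MSE. ∎

## V. Evaluation

The table gives the thresholds in bits per user for a survey, computed from (2) and Proposition 2.

| $\epsilon$ | $\kappa$, $p=0.5$ | $\kappa$, $p=0.1$ | $\kappa_{\rm DP}$ |
|---|---|---|---|
| 0.5 | 1.75 | 2.80 | 3.41 |
| 1 | 0.99 | 1.74 | 2.34 |
| 2 | 0.40 | 0.63 | 1.19 |

For fair bits, context-awareness saves about half of the key or more at these budgets. The saving vanishes as $p\to0$, because nearly deterministic data supply little randomness. This contrasts with the keyless setting, where [1] reports that skewed priors increase the advantage of LIP.

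## VI. Conclusion and Future Work

In one round, a shared key gives exponentially small error, as a trusted server does, once its rate exceeds $\kappa(P,\epsilon)$. No rate below $\kappa(P,\epsilon)$ gives vanishing error.

Several questions remain open. For $t=0$, our lower bound on the MSE is only a constant, and we do not know whether it can be raised to order $N$. We do not claim the server's optimal error exponent. The codebook is not explicit. Interactive protocols, and adversaries who learn part of the key, are outside our model.

## Appendix A: Measuring and Repairing Privacy Violations

Below, $C$ denotes constants whose value may change between occurrences. In Appendices A and C they depend only on $(P,\epsilon)$.

Let $\mathcal K$ be the closed convex cone of nonnegative vectors $\mathbf u\in\mathbb R^{\mathbb D}$ satisfying
$$e^{-\epsilon}P(x)\|\mathbf u\|_1\le \mathbf u(x)\le e^{\epsilon}P(x)\|\mathbf u\|_1\quad\text{for all }x .$$
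Let $v(\mathbf u)$ be the $\ell_1$ distance from $\mathbf u$ to $\mathcal K$. Define the *privacy defect* of an observation $V$ by
$$\Delta(X\mid V)=\sum_{o}v\big(\Pr(X=\cdot\,,V=o)\big).$$
It is zero exactly when $V$ is $\epsilon$-LIP. It is at most the probability that the posterior lies outside $\mathcal K$.

**Lemma 1.**

1. $\Delta(X\mid f(V))\le\Delta(X\mid V)$ for every function $f$.
2. $\Delta$ is $1$-Lipschitz in the $\ell_1$ distance between joint laws.
3. $\Delta(X\mid V,W)\le\Delta(X\mid V)+\sqrt{2I(X;W\mid V)}$.
4. If $\mathbf b$ is interior to $\mathcal K$, there is $C_{\mathbf b}$ such that $\mathbf u+s\mathbf b\in\mathcal K$ whenever $s\ge C_{\mathbf b}v(\mathbf u)$.

*Proof.* The function $v$ is subadditive, positively homogeneous and $1$-Lipschitz. This gives 1 and 2. For 3, the law $P_{XV}P_{W|V}$ has defect $\Delta(X\mid V)$, so apply 2 and Pinsker's inequality. For 4, write $\mathbf u$ as a point of $\mathcal K$ plus an error of norm $v(\mathbf u)$. The cone contains a ball about $s\mathbf b$ of radius proportional to $s$, which absorbs this error. ∎

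Fix a reference noise $Z_0$ with law $\mu_0(z)\propto e^{-\theta\|z\|_1}$ on $\mathbb Z^k$, where $\theta\max_{x,x'}\|x-x'\|_1=\epsilon/2$. Then $X+Z_0$ is $\epsilon/2$-LIP. Both $P$ and every vector $(P(x)\mu_0(y-x))_x$ are interior to $\mathcal K$.

The next lemma turns a nearly additive, nearly private channel into an admissible noise.

**Lemma 2.** Let $X\sim P$, let $Z$ be $\mathbb Z^k$-valued and independent of $X$, let $Y$ be discrete, and let $g$ be $\mathbb Z^k$-valued. Suppose that $\delta>0$ and
$$\Pr(g(Y)\ne X+Z)+\Delta(X\mid Y)\le\delta .$$
Then some admissible noise $\tilde Z$ with exponentially decaying tails satisfies
$$I(\tilde Z;X+\tilde Z)\le I(Z;Y)+C\sqrt\delta .$$
In particular $\kappa\le I(Z;Y)+C\sqrt\delta$. This last bound extends to $\delta=0$ by taking a limit.

*Proof.* If $\delta\ge1/2$, take $\tilde Z=Z_0$. Otherwise let $q=\lceil1/\delta\rceil$.

*Reduction to finite support.* For a shift $s$, let $[z]$ be $z+s$ reduced modulo $q$ into $\{0,\dots,q-1\}^k$. For uniform $s$, the probability that $[X+Z]\ne X+[Z]$ is at most $E\|X\|_1/q$. Fix a shift that achieves this bound, and put $Z^*=[Z]$ and $Y^*=X+Z^*$. Then $\Pr([g(Y)]\ne Y^*)\le C\delta$, so Lemma 1 gives
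$$\Delta(X\mid Y^*)\le C\delta .$$
The variable $Y^*$ takes at most $dq^k$ values. Fano's inequality gives $H(Y^*\mid Y)\le C\sqrt\delta$, and hence
$$H(Y^*)-H(X)=I(Z^*;Y^*)\le I(Z;Y)+C\sqrt\delta .$$

*Repair.* Let $\mu$ be the law of $Z^*$, and put $v_y=v\big((P(x)\mu(y-x))_x\big)$. Then $\sum_yv_y\le C\delta$. Let $\mathbf b=(P(x)\mu_0(-x))_x$, and give $\tilde Z$ the law proportional to
$$\mu+C_{\mathbf b}\sum_yv_y\,\mu_0(\cdot-y).$$
At output $y$, the added terms contribute $C_{\mathbf b}v_y\mathbf b$ plus vectors in $\mathcal K$. Thus $\tilde Z$ is admissible by Lemma 1(4). Its tails are exponential because the sum is finite.

The added part has probability $\alpha\le C\delta$ and is a mixture of at most $dq^k$ translates of $\mu_0$. Therefore
$$H(X+\tilde Z)\le H(Y^*)+h(\alpha)+\alpha\big[\ln(dq^k)+H(X+Z_0)\big]\le H(Y^*)+C\sqrt\delta .\qquad∎$$

## Appendix B: Proof of Theorem 1(a)

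**Choice of noise.** Take an admissible $Z$ with $I(Z;X+Z)<\rho$. By Lemma 2, applied with $Y=X+Z$ and small $\delta$, we may assume that it has exponential tails.

Replace $Z$ by $Z+BZ_0$, where $B$ is Bernoulli$(\alpha)$ and $Z,B,Z_0$ are independent. Given $B=0$ the output is $\epsilon$-LIP, and given $B=1$ it is $\epsilon/2$-LIP. Every output leaves posterior probability at least $\alpha\mu_0(0)$ on $B=1$. The new output is therefore $\epsilon'$-LIP for some $\epsilon'<\epsilon$. Its entropy has increased by at most $h(\alpha)+\alpha H(Z_0)$.

For small $\alpha$, we obtain a noise law $\mu$ with full support and exponential tails, such that $I_0=I(Z;X+Z)<\rho$. Let $\lambda$ be the law of $X+Z$, and let $P(x\mid y)$ be the posterior. Constants in this appendix may also depend on $\mu$ and $\rho$.

**Step 1: Independent noise.** Draw $\bar Z\sim\mu^N$. User $i$ sends $X_i+Z_i$, and user 1 also sends $\sum_jZ_j$. In this appendix we write $Y_i=X_i+Z_i$, so the transcript is equivalent to $O=(\bar Y,S)$.

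Fix $i$ and $T\not\ni i$ with $|T|\le N/2$. Let
$$A=\{i\}\cup\{j\notin T:Y_j=0\},\qquad n_x=\#\{j\in A:X_j=x\}.$$
Reveal $\bar Y$, all inputs outside $A$, and the counts $(n_x)$. This information determines $(O,X_T)$.

Given $\bar Y$, the inputs are independent, and those in $A\setminus\{i\}$ have law $P(\cdot\mid0)$. By the multinomial formula, the posterior of $X_i$ given the revealed information is proportional to
$$P(x\mid Y_i)\,\frac{n_x}{P(x\mid0)}.$$
Each $n_x$ is within $1$ of a binomial variable with parameters $N-|T|-1$ and $\lambda(0)P(x\mid0)$. By Hoeffding's inequality, the ratios $n_x/P(x\mid0)$ are within a factor $e^{\epsilon-\epsilon'}$ of one another, except with probability $Ce^{-cN}$. When they are, the posterior lies in $\mathcal K$. Lemma 1(1) gives
$$\Delta(X_i\mid O,X_T)\le Ce^{-cN}.\tag{3}$$

**Step 2: A codebook.** Put $\eta=(\rho-I_0)/5$ and $L=\lceil e^{N(I_0+4\eta)}\rceil$. Draw a public codebook $\mathcal C$ of $L$ independent words from $\mu^N$. Let the key select one word uniformly, to be used as $\bar Z$.

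Let $Q$ be the law of $\Omega=(O,X_T,X_i)$ in Step 1, and let $Q_{\mathcal C}$ be its law with the codebook. Under the model of Step 1, define
$$\imath=\ln\frac{Q(\Omega\mid\bar Z)}{Q(\Omega)}=\sum_{j=1}^N\ln\frac{P(X_j)}{\lambda(Y_j)}+\ln\frac1{Q(S,X_T,X_i\mid\bar Y)}.\tag{4}$$
The soft covering inequality [12] states that, for every $\tau$,
$$E_{\mathcal C}\|Q_{\mathcal C}-Q\|_1\le2\Pr(\imath>\tau)+\sqrt{e^\tau/L}.$$
Indeed, the part of $Q_{\mathcal C}(\omega)$ coming from pairs with $\imath\le\tau$ has variance at most $e^\tau Q(\omega)^2/L$. The other part has expected total mass $\Pr(\imath>\tau)$.

Take $\tau=N(I_0+2\eta)$. The summands in (4) are i.i.d. with mean $I_0$. They have a finite positive exponential moment, because $\sum_y\sqrt{\lambda(y)}<\infty$. Their sum therefore exceeds $N(I_0+\eta)$ with exponentially small probability.

The triple $(S,X_T,X_i)$ has at most $(N+1)^dd^{|T|+1}$ values. So the last term of (4) exceeds $\eta N$ with probability at most $(N+1)^dd^{|T|+1}e^{-\eta N}$.

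Let $\gamma_0=\min\{1/2,\ \eta/(2\ln d)\}$. By (3) and Lemma 1(2), there is $c_0>0$ such that
$$E_{\mathcal C}\,\Delta(X_i\mid O,X_T)\le Ce^{-c_0N}\qquad\text{whenever }|T|\le\gamma_0N .$$
For $\gamma\le\gamma_0$, there are at most $Ne^{Nh(\gamma)}$ pairs $(i,T)$ with $|T|\le\gamma N$. Fix a codebook for which their defects sum to at most $CNe^{N(h(\gamma)-c_0)}$.

**Step 3: Decoys.** For this codebook, put $\mathbf u_{i,T,x_T,o}=\Pr(X_i=\cdot\,,X_T=x_T,O=o)$. With $C_P$ from Lemma 1(4), define
$$\beta(o)=C_P\sum_{i,T,x_T}\frac{v(\mathbf u_{i,T,x_T,o})}{\Pr(X_T=x_T)},\qquad \beta=\sum_o\beta(o),$$
where the sum runs over $|T|\le\gamma N$. Then
$$\beta\le CNP_{\min}^{-\gamma N}e^{N(h(\gamma)-c_0)},$$
which is exponentially small if $\gamma$ was chosen small enough.

The final key is as follows. With probability $1/(1+\beta)$ it is a uniform codeword, used as before. With probability $\beta(o)/(1+\beta)$ it tells the users to ignore their inputs and send the transcript $o$.

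Each vector $\mathbf u_{i,T,x_T,o}$ is now replaced by
$$\frac{\mathbf u_{i,T,x_T,o}+\beta(o)\Pr(X_T=x_T)\,P}{1+\beta},$$
which lies in $\mathcal K$ by Lemma 1(4). The protocol is thus $(\epsilon,\lfloor\gamma N\rfloor)$-CIP.

Every decoy is one of the at most $Ld^N$ transcripts that the codebook can produce. Hence, for large $N$,
$$H(R)\le\ln2+\ln L+\beta N\ln d\le\rho N .$$
The sum recorded in the transcript is correct unless a decoy is used, and it is always a sum of $N$ elements of $\mathbb D$. Thus $\mathcal E\le CN^2\beta$. ∎

## Appendix C: Proof of Theorem 1(b)

We first construct a test of whether a message can be relabeled as input plus noise.

Fix a finite message set $\mathcal Y$ and a coordinate map $\xi:\mathbb R^k\to\mathbb R$. Regard each pair $e=((x,y),(x',y'))\in(\mathbb D\times\mathcal Y)^2$ as an edge from $y$ to $y'$, with integer *gain* $\xi(x)-\xi(x')$. Let $\bar e$ be the reversed edge. The gain of a walk is the sum of the gains of its edges.

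Call a function $\phi\ge0$ on edges *feasible* if $\sum_{e\in\Gamma}\phi(e)\ge1$ for every simple directed cycle $\Gamma$ of positive gain, loops included. For a law $\nu$ on edges that is symmetric under reversal, define
$$\mathsf M(\nu)=\min_{\phi\text{ feasible}}\sum_e\nu(e)\phi(e)^2 .$$
Truncation at $1$ preserves feasibility. For each $\nu$ we can therefore fix a minimizer $\phi_\nu$ with values in $[0,1]$. Put
$$\psi_\nu(e)=\phi_\nu(e)-\phi_\nu(\bar e).$$

**Lemma 3.** Let $\nu,\hat\nu$ be symmetric, and let $((X,Y),(X',Y'))\sim\nu$.

1. $E_\nu[\psi_\nu f(Y)]=0$ for every $f$, and $E_\nu[\psi_\nu\,\xi(X)]\ge\mathsf M(\nu)$.
2. $E_{\hat\nu}(\psi_\nu-\psi_{\hat\nu})^2\le32\,D(\hat\nu\|\nu)$.
3. For every integer $n\ge2$, there is $g:\mathcal Y\to\mathbb Z$ with
$$\Pr\big(g(Y)-g(Y')\ne\xi(X)-\xi(X')\big)\le32n\sqrt{\mathsf M(\nu)}+\frac{2I(Y;Y')+3}{\ln n}.$$

*Proof.* Write $\phi=\phi_\nu$ and $\hat\phi=\phi_{\hat\nu}$.

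*Part 1.* The Karush–Kuhn–Tucker conditions give multipliers $\theta_\Gamma\ge0$, supported on cycles whose constraints are tight, such that
$$\nu(e)\phi(e)=\sum_{\Gamma\ni e}\theta_\Gamma .$$
The multiplier for $\phi(e)\ge0$ vanishes. If it were positive, it would make the right side positive while forcing the left side to be zero.

Multiplying by $\phi(e)$ and summing gives $\sum_\Gamma\theta_\Gamma=\mathsf M(\nu)$. By symmetry, for any function $F$,
$$E_\nu[\psi_\nu F(X,Y)]=\sum_\Gamma\theta_\Gamma\sum_{e\in\Gamma}\big[F(x,y)-F(x',y')\big].$$
For $F=f(y)$, the inner sum telescopes to zero. For $F=\xi(x)$, it is the gain of $\Gamma$, which is at least $1$.

*Part 2.* Put $u=\hat\phi-\phi$. Both minimizations have the same convex feasible set, so
$$\sum\nu\phi u\ \ge\ 0\ \ge\ \sum\hat\nu\hat\phi u .$$
Since $2(\hat\nu\hat\phi-\nu\phi)=(\hat\nu+\nu)u+(\hat\nu-\nu)(\hat\phi+\phi)$, it follows that
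$$\sum(\hat\nu+\nu)u^2\le2\sum|\hat\nu-\nu|\,|u| .$$
By Cauchy–Schwarz,
$$\sum(\hat\nu+\nu)u^2\le4\sum\frac{(\hat\nu-\nu)^2}{\hat\nu+\nu}\le8\sum\big(\sqrt{\hat\nu}-\sqrt\nu\big)^2\le8D(\hat\nu\|\nu).$$
Symmetry of $\hat\nu$ gives $E_{\hat\nu}(u(e)-u(\bar e))^2\le4E_{\hat\nu}u^2$, which proves the claim.

*Part 3.* Give each edge the length $\ell(e)=\phi(e)+\phi(\bar e)$, so that $E_\nu\ell\le2\sqrt{\mathsf M(\nu)}$. Every closed walk of nonzero gain has length at least $1$, since it or its reverse contains a simple cycle of positive gain. Measure distances on $\mathcal Y$ by shortest paths.

Let $\pi$ be the law of $Y$. Draw $n$ independent centers from $\pi$, and one radius uniformly from $[1/8,1/4]$. Assign each message $y$ to the first center whose ball contains it. Let $g(y)$ be the gain of a shortest path from $y$ to that center. Set $g=0$ on unassigned messages.

Suppose an edge $e$ has length at most $1/8$ and its endpoints have the same center. The edge and the two paths form a closed walk of length less than $1$. Its gain is zero, so $g(y)-g(y')=\xi(x)-\xi(x')$. This identity can therefore fail only in the following cases.

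- The edge has length greater than $1/8$. This has probability at most $8E_\nu\ell$.
- Some ball contains exactly one endpoint. By the choice of radius, this has probability at most $8nE_\nu\ell$.
- The ball of radius $1/8$ about $Y$ has $\pi$-mass greater than $n^{-1/2}$, but $Y$ is unassigned. This has probability at most $e^{-\sqrt n}\le1/\ln n$.
- That ball has mass at most $n^{-1/2}$ and contains $Y'$. Under $\pi\otimes\pi$, this event has probability at most $n^{-1/2}$. By data processing for relative entropy, its probability under $\nu$ is at most $2(I(Y;Y')+\ln2)/\ln n$.

Add these bounds, and fix centers and a radius that do at least as well as the average. ∎

Now consider an $(\epsilon,t)$-CIP protocol with $H(R)\le\rho N$ and $\rho<\kappa$. We may assume that the message sets are finite. Merging all but finitely many messages of each user preserves privacy, and it increases the MSE by an arbitrarily small amount.

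**Step 1: Extra samples.** Put $U_i=(X_i,Y_i)$. These pairs are independent given $R$. Let $U_i'=(X_i',Y_i')$ be further copies, independent given $R$.

Let $J_1,J_2,\dots$ be independent uniform users. Let $Y_l^+$ be another fresh copy of $Y_{J_l}$ given $R$, and put $W_s=(J_l,Y_l^+)_{l\le s}$. Fix an integer $1\le m\le N$, and draw $\sigma$ independently and uniformly from $\{0,\dots,m-1\}$. Define
$$W=W_\sigma,\qquad V_i=(W,\bar Y_{-i}),\qquad r_i=I(Y_i;R\mid\bar Y_{-i}),$$
where $\bar Y_{-i}$ omits the $i$th message.

We repeatedly use the following fact. If a finite-valued $A$ is independent of $(B,B')$ given $R$, then
$$I(A;R\mid B,B')\le I(A;R\mid B),\qquad I(A;B'\mid B)\le I(A;R\mid B).\tag{5}$$
Both follow from $I(A;R\mid B)=H(A\mid B)-H(A\mid R)$.

By (5) and the chain rule, $\sum_ir_i\le I(\bar Y;R)\le\rho N$. Using (5) again,
$$\frac1N\sum_iI(Y_i;U_i'\mid V_i)\le\frac1N\sum_ir_i\le\rho .\tag{6}$$

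*The samples cost little privacy.* By (5), each sample adds at most $N^{-1}\sum_jr_j$ to $I(R;W_s\mid\bar Y)$. Hence
$$I(\bar X;W\mid\bar Y)\le I(R;W\mid\bar Y)\le(m-1)\rho .$$
Take distinct users $i_0,\dots,i_t$, and let $T_l=\{i_0,\dots,i_{l-1}\}$. Privacy and Lemma 1(1, 3) give, for $0\le l\le t$,
$$\Delta(X_{i_l}\mid\bar Y,W)\le\sqrt{2I(X_{i_l};W\mid\bar Y,X_{T_l})}.$$
These $t+1$ mutual informations sum to at most $I(\bar X;W\mid\bar Y)$. Averaging over $l$ and over all choices of users gives
$$\frac1N\sum_i\Delta(X_i\mid\bar Y,W)\le\sqrt{\frac{2\rho(m-1)}{t+1}}.\tag{7}$$

*One more sample changes little.* For fixed $i$ and $s$,
$$\frac1N\sum_{j\ne i}I(U_i,U_i';Y_j'\mid W_s,\bar Y_{-i})\le I(U_i,U_i';J_{s+1},Y^+_{s+1}\mid W_s,\bar Y_{-i}).$$
The sum of the right side over $s<m$ is $I(U_i,U_i';W_m\mid\bar Y_{-i})$. By (5), this is at most $2I(U_i;R\mid\bar Y_{-i})\le2(r_i+\ln d)$. Therefore
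$$\sum_{i\ne j}I(U_i,U_i';Y_j'\mid V_i)\le\frac{2N^2(\rho+\ln d)}m.\tag{8}$$

**Step 2: Small error forces additivity.** Fix a coordinate $\xi$. Let $\nu_i$ be the conditional law of $(U_i,U_i')$ given $V_i$. It is symmetric. Define
$$\psi_i=\psi_{\nu_i}(U_i,U_i'),\qquad\Psi=\sum_i\psi_i .$$

Exchanging $U_i$ with $U_i'$ preserves the joint law of all the variables and changes the sign of $\psi_i$. Hence $E[\psi_i\,\xi(X_j)]=0$ for $j\ne i$. Given $V_i$, the estimator $\hat S$ is a function of $Y_i$. Lemma 3(1) therefore yields
$$\sum_iE\,\mathsf M(\nu_i)\le E\big[\Psi\,\xi(S-\hat S)\big]\le\sqrt{E\Psi^2\cdot\mathcal E}.\tag{9}$$

To bound $E\Psi^2$, let $\tau_j$ be the operator that exchanges $U_j$ and $U_j'$. The operators $\Pi_j=(1-\tau_j)/2$ are commuting orthogonal projections on $L^2$, and $\Pi_i\psi_i=\psi_i$. Thus, for $i\ne j$,
$$\langle\psi_i,\psi_j\rangle=\langle\Pi_j\psi_i,\Pi_i\psi_j\rangle .$$
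Since $|\psi_i|\le1$, we obtain
$$E\Psi^2\le N+\sum_{i\ne j}\|\Pi_j\psi_i\|_2^2 .$$

Let $\hat\nu_{ij}$ be the conditional law of $(U_i,U_i')$ given $(V_i,Y_j')$. It is a symmetric law, and it is unchanged when $Y_j$ and $Y_j'$ are exchanged. So $\hat\psi_{ij}=\psi_{\hat\nu_{ij}}(U_i,U_i')$ satisfies $\Pi_j\hat\psi_{ij}=0$. By Lemma 3(2),
$$\|\Pi_j\psi_i\|_2^2\le E(\psi_i-\hat\psi_{ij})^2\le32\,E\,D(\hat\nu_{ij}\|\nu_i)=32\,I(U_i,U_i';Y_j'\mid V_i).$$
Together with (8), $m\le N$ and $\rho<\kappa$, this gives $E\Psi^2\le CN^2/m$. By (9),
$$\frac1N\sum_iE\,\mathsf M(\nu_i)\le C\sqrt{\mathcal E/m}.\tag{10}$$

**Step 3: Additivity consumes key.** Fix $i$ and condition on a value of $V_i$. Apply Lemma 3(3) to each coordinate, obtaining a $\mathbb Z^k$-valued function $g$. Put
$$Z=g(Y_i')-X_i' .$$
The input $X_i$ is independent of $(V_i,U_i')$. Conditionally, it therefore has law $P$ and is independent of $Z$. Moreover, $g(Y_i)=X_i+Z$ exactly when $g(Y_i)-g(Y_i')=X_i-X_i'$.

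Lemma 2 and data processing give, under the conditional law,
$$\kappa\le I(Y_i;U_i')+C\sqrt{\Pr(g(Y_i)\ne X_i+Z)+\Delta(X_i\mid Y_i)} .$$
Average over $V_i$ and $i$, using Jensen's inequality. The information term is bounded by (6). The failure probability is bounded by Lemma 3(3), (6) and (10). The defect is bounded by (7). We obtain, for all $n\ge2$ and $1\le m\le N$,
$$(\kappa-\rho)^2\le C\left[n\Big(\frac{\mathcal E}m\Big)^{1/4}+\frac1{\ln n}+\sqrt{\frac{m-1}{t+1}}\right].$$

Choose $n$ and $\eta\in(0,1]$, depending only on $(P,\epsilon,\rho)$, such that
$$C\left(\frac1{\ln n}+\sqrt\eta\right)\le\frac{(\kappa-\rho)^2}2 .$$
Take $m=\lceil\eta(t+1)\rceil$. Then $m\le N$ and $(m-1)/(t+1)<\eta$, so
$$\mathcal E\ \ge\ \eta\left(\frac{(\kappa-\rho)^2}{2Cn}\right)^4(t+1).\qquad∎$$

## Appendix D: Proof of Theorem 2

For a noise law $\mu$, the output law is
$$\lambda(y)=p\,\mu(y-1)+(1-p)\,\mu(y).$$
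By Bayes' rule, $\mu$ is admissible exactly when it is positive everywhere and
$$a\le\frac{\mu(y)}{\mu(y-1)}\le\frac1b\quad\text{for all }y.\tag{11}$$

Let $\lambda^*$ be the output law of $\mu^*$. We show that, for each $m$, the $m$ largest masses of $\lambda$ sum to no more than those of $\lambda^*$. Let $A$ be a set of $m$ outputs with the largest masses. We modify $\mu$ without normalizing it, preserving (11) and never decreasing the share $\lambda(A)/\lambda(\mathbb Z)$.

**Step 1: Closing gaps.** Let $y_1<y_2$ be consecutive elements of $A$ with $y_2\ge y_1+2$. Put $u=\mu(y_1)$ and $u'=\mu(y_2-1)$. By (11) and the choice of $A$,
$$u'(pb+1-p)\le\lambda(y_2-1)\le\lambda(y_1)\le\frac{\mu(y_1-1)}b\,(pb+1-p),$$
$$u\big(p+(1-p)a\big)\le\lambda(y_1+1)\le\lambda(y_2)\le\frac{\mu(y_2)}a\,\big(p+(1-p)a\big).$$
Hence $u'\le\mu(y_1-1)/b$ and $u\le\mu(y_2)/a$.

We can therefore replace the block $\mu(y_1),\dots,\mu(y_2-1)$ by the single entry $\max\{u,u'\}$ without violating (11). This deletes the outputs strictly between $y_1$ and $y_2$. It does not decrease the masses at $y_1$ and $y_2$, and it leaves all other masses unchanged. In particular, $A$ still carries the $m$ largest masses. After repeating this and translating, we have $A=\{1,\dots,m\}$.

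**Step 2: Passing to an envelope.** Replace $\mu$ by
$$\tilde\mu(z)=\min\{\mu(0)\,b^{-z},\ \mu(m)\,a^{z-m}\}.$$
By (11), $\tilde\mu\ge\mu$ for $0\le z\le m$, while $\tilde\mu\le\mu$ for $z\le0$ and for $z\ge m$. So the share of $A$ does not decrease.

The successive ratios of $\tilde\mu$ equal $1/b$ up to some point and then equal $a$, with at most one intermediate ratio in $[a,1/b]$. Hence $\tilde\mu$ is a nonnegative combination of two adjacent translates of $\mu^*$. The share of $A$ is then at most the sum of the $m$ largest masses of $\lambda^*$.

**Step 3: Entropy.** List the masses of the original $\lambda$ and of $\lambda^*$ in decreasing order. The comparison of partial sums, followed by Gibbs' inequality, gives
$$H(\lambda)=\sum_j\lambda_j\ln\frac1{\lambda_j}\ge\sum_j\lambda_j^*\ln\frac1{\lambda_j}\ge H(\lambda^*).$$

Under $\mu^*$, the posterior probability of $1$ is $p_+$ at every output $y\ge1$ and $p_-$ at every output $y\le0$. The first region therefore has probability $w$. Conditionally on the two regions, the output is geometric with ratios $a$ and $b$, respectively. Thus
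$$H(\lambda^*)=h(w)+wG(a)+(1-w)G(b),$$
and subtracting $H(X)=h(p)$ gives (2). ∎
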